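# Sharp Amplification Law for Regularized Learning of Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Koopman operator is learned by penalized least squares, the penalty is expected to make the model more stable. We ask how much less stable it can make it. A convex spectral penalty can increase the operator norm of the estimate, unless it is a function of that norm or the observables form a tight frame. For the Schatten $p$-norm, we determine the worst-case factor asymptotically, uniformly in $p\in[1,\infty)$. For fixed $p$, it is $(\frac{2}{p\pi}+o(1))\log m$. Here $m$ can be the number of samples, the number of observables, the logarithm of the condition number of either Gram matrix, or the logarithm of the normalized inverse regularization weight. The factor is attained by an eigenvalue of the estimate, for exact data from a stable linear system. This gives the threshold in $p$ for preserving a stability margin, and the asymptotic norm of a nonlinear version of triangular truncation.

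## I. Introduction

The stability of a nonlinear system can be certified through its Koopman operator on a suitable reproducing kernel Hilbert space [1], [2]. It therefore matters whether a learned operator inherits such a certificate. Regularization is a standard way to encourage this, both in subspace identification [3] and in Koopman regression [4].

Khosravi [1] fits an operator to finitely many observables at finitely many states, and proves a representer theorem covering the operator, Frobenius and nuclear norms and a rank constraint. Under assumptions on the kernel, a Koopman operator of norm less than one certifies stability [1, Thm. 13]. That paper notes that the Frobenius penalty is cheaper to compute with than the operator norm, and its Example 3 suggests that this penalty already promotes stability. The loss in [1], however, is weighted on both sides, by the Gram matrix of the states and by that of the observables. Kernel operator regression [5] has only the first weight, and its ridge penalty acts by a contraction. With two weights, the following question arises: *if the true operator is a contraction and the data are exact, how large can the norm and the eigenvalues of the regularized estimate be?*

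The closest results are in matrix analysis. For the Frobenius penalty, the estimator is a Schur multiplier of the form $a_i/(a_i+b_j)$. Such multipliers grow at worst like the iterated logarithm of the spread of the weights [6, Sec. 4]. Their limiting case is triangular truncation, whose norm is $(\frac1\pi+o(1))\log n$ [7]. Kahan [8] proved that a non-Hermitian perturbation moves the eigenvalues of a Hermitian matrix by at most $O(\log n)$ times its norm, and Pokrzywa [9] found the best constant, asymptotic to $\frac2\pi\log n$, in the underlying inequality. As we will see, that result corresponds to the nuclear norm. We know of no corresponding result for other Schatten exponents.

We answer the question for all exponents at once. Define

$$
\Phi(t):=\frac\pi2\int_1^t\frac{ds}{s\arcsin(1/s)}\quad(t\ge1),\qquad \Gamma:=\Phi^{-1}. \tag{1}
$$

The worst-case amplification under the Schatten $p$-norm penalty is $(1+o(1))\,\Gamma(\log m/p)$, uniformly in $p$. Section III characterizes when amplification can occur. Section IV proves the upper bound, and Section V shows that it is attained. Sections VI and VII give consequences and examples.

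## II. Notation and Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norm, $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $(u\otimes e)g=\langle e,g\rangle u$. Spaces are real and are complexified when needed. For $P\succeq0$, we set $P^0=I$. The letter $C$ denotes absolute constants, which in particular do not depend on $p$. We put $\varepsilon_m:=(\log\log m)^3/\log m$.

We have $1\le\Phi'\le\pi/2$ and $\Phi'(t)\to\pi/2$. Hence $\Gamma(u)\sim2u/\pi$ as $u\to\infty$, and

$$
1+\tfrac2\pi u\le\Gamma(u)\le1+u,\qquad |\Gamma((1+\epsilon)u)-\Gamma(u)|\le\tfrac\pi2|\epsilon|\,\Gamma(u)\quad(\epsilon\ge-1). \tag{2}
$$

Besides von Neumann's inequality and the Schwarz–Pick lemma, we use four published results.

**(F1)** (Lewis [10].) Let $Z$ be a subgradient at $B$ of a convex matrix function invariant under left and right orthogonal multiplication. Then $B=\sum s_i\,u_i\otimes e_i$ and $Z=\sum d_i\,u_i\otimes e_i$, for orthonormal families $(u_i)$, $(e_i)$ and nonincreasing nonnegative sequences $(s_i)$, $(d_i)$.

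**(F2)** (The Ahlfors–Beurling estimate [11, Ch. IV, Thm. 6.1], with the maximum principle.) Let $h>0$ be continuous, and let $u$ be subharmonic near $\{\xi+i\eta:\xi\ge\xi_1,\ |\eta|\le h(\xi)\}$. On this set, suppose that $u\le\Lambda$ for $\xi=\xi_1$, where $\Lambda>0$, and that $u\le0$ both for $|\eta|=h(\xi)$ and for all large $\xi$. Then, on this set,

$$
u(\xi+i\eta)\le\frac8\pi\Lambda\exp\Big(-\frac\pi2\int_{\xi_1}^{\xi}\frac{d\xi'}{h(\xi')}\Big).
$$

**(F3)** (Kachkovskiy and Safarov [12].) For every complex square matrix $M$, there is a normal matrix $M_0$ with $\|M-M_0\|\le C\|M^*M-MM^*\|^{1/2}$.

**(F4)** (Aleksandrov and Peller [13].) If $|\phi(x)-\phi(y)|\le|x-y|^{1/2}$ on $\mathbb R$, then $\|\phi(A)-\phi(B)\|\le C\|A-B\|^{1/2}$ for all Hermitian $A,B$.

## III. Learning Koopman Operator with Spectral Regularization

Let $\mathcal H$ be a Hilbert space of functions on $\mathcal X$. The Koopman operator of the system $x^+=f(x)$ is $K_fg=g\circ f$, and we assume it is bounded. Take states $x_1,\dots,x_{n_s}$ from one or several trajectories, and assume that $g(x_k)=\langle v_k,g\rangle$ for some $v_k\in\mathcal H$ and all $g$. Given observables $g_1,\dots,g_{n_g}$, data $y_{kl}\in\mathbb R$ and $\lambda>0$, the learning problem of [1] is

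$$
\min_{K\in\mathcal L(\mathcal H)}\ \mathcal E(K)+\lambda\mathcal R(K),\qquad \mathcal E(K):=\sum_{k,l}\big(y_{kl}-\langle v_k,Kg_l\rangle\big)^2. \tag{3}
$$

The data are *exact* if $y_{kl}=g_l(f(x_k))$.

**Definition 1.** A *spectral regularizer* is a convex function $\mathcal R:\mathcal L(\mathcal H)\to[0,\infty]$ that is finite on finite-rank operators and satisfies $\mathcal R(QKQ')=\mathcal R(K)$ for all orthogonal $Q,Q'$.

Let $\mathcal V$ and $\mathcal G$ be the spans of the $v_k$ and the $g_l$, assumed nonzero. We identify $\mathcal L(\mathcal G,\mathcal V)$ with the operators satisfying $K=\Pi_{\mathcal V}K\Pi_{\mathcal G}$. The operators

$$
\Sigma_v:=\sum_kv_k\otimes v_k,\qquad\Sigma_g:=\sum_lg_l\otimes g_l
$$

are positive definite on $\mathcal V$ and $\mathcal G$. Their eigenvalues are the nonzero eigenvalues of the two Gram matrices, and we denote their condition numbers by $\kappa_v$ and $\kappa_g$.

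The loss has a unique minimizer $K_0$ in $\mathcal L(\mathcal G,\mathcal V)$, and on that space

$$
\mathcal E(B)=\mathcal E(K_0)+\|\Sigma_v^{1/2}(B-K_0)\Sigma_g^{1/2}\|_2^2.
$$

For exact data, $K_0=\Pi_{\mathcal V}K_f\Pi_{\mathcal G}$, so $\|K_0\|\le\|K_f\|$.

A projection is the average of two orthogonal operators. A spectral regularizer therefore satisfies $\mathcal R(\Pi_{\mathcal V}K\Pi_{\mathcal G})\le\mathcal R(K)$, while this compression leaves the loss unchanged. As in [1, Thm. 8], problem (3) has a solution in $\mathcal L(\mathcal G,\mathcal V)$. By strict convexity of the loss, there is only one solution in that space, which we denote by $\hat K$. It is characterized by

$$
K_0-\hat K=\tfrac\lambda2\,\Sigma_v^{-1}Z\,\Sigma_g^{-1}\quad\text{for some }Z\in\partial\mathcal R(\hat K), \tag{4}
$$

with the subdifferential taken in $\mathcal L(\mathcal G,\mathcal V)$.

**Theorem 1.** *Fix the observables and a spectral regularizer, and let $n=\dim\mathcal G$. The inequality $\|\hat K\|\le\|K_0\|$ holds for all finite families $v_k\in\mathcal H$, all data and all $\lambda>0$ if and only if at least one of the following holds:*

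*(i) $\Sigma_g$ is a multiple of the identity on $\mathcal G$;*

*(ii) on operators of rank at most $n$, $\mathcal R(K)$ depends only on $\|K\|$.*

*Proof.* If $\Sigma_g=\gamma I$, then (F1) and (4) give

$$
\langle K_0e_1,u_1\rangle=s_1+\tfrac{\lambda d_1}{2\gamma}\langle\Sigma_v^{-1}u_1,u_1\rangle\ge s_1=\|\hat K\|.
$$

Under (ii), $\mathcal R$ is a nondecreasing function of the norm, because it is convex and even. If $\hat K\ne K_0$, then $\mathcal E(\hat K)>\mathcal E(K_0)$. Hence $\mathcal R(\hat K)<\mathcal R(K_0)$ and $\|\hat K\|<\|K_0\|$.

Suppose now that both conditions fail. Some $B\in\mathcal L(\mathcal G)$ then has $\mathcal R(B)>\mathcal R(B_1)$, where $B_1$ is the leading term of its singular value decomposition. By continuity, we may assume $s_1>s_2$. Take $Z\in\partial\mathcal R(B)$ and decompose it as in (F1). The subgradient inequality gives $\sum_{i\ge2}d_is_i\ge\mathcal R(B)-\mathcal R(B_1)>0$, so $d_2>0$.

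By orthogonal invariance, we may take $u_i=e_i$, with $(e_i)$ any orthonormal basis of $\mathcal G$. Since (i) fails, we can choose it with $\langle\Sigma_g^{-1}e_1,e_2\rangle\ne0$. Then $w:=Z\Sigma_g^{-1}e_1$ is not parallel to $e_1$, so some positive definite $A$ satisfies $\langle Aw,e_1\rangle<0$.

Put $v_k=A^{-1/2}e_k$, and generate the data from $K_0:=B+\frac\lambda2AZ\Sigma_g^{-1}$. By (4), $\hat K=B$. Since $s_1$ is simple,

$$
\|K_0\|=s_1+\tfrac\lambda2\langle Aw,e_1\rangle+O(\lambda^2)<\|\hat K\|
$$

for small $\lambda$. ∎

**Remark 1.** Condition (i) can always be arranged by orthonormalizing the observables in $\mathcal H$ and transforming the data accordingly. This changes the loss and removes amplification for every spectral regularizer.

## IV. Upper Bound on the Amplification

Condition (4) leads to a relatively bounded perturbation of a positive matrix whose spectrum lies in $(-\infty,0]$. The next lemma limits the size of such a matrix. Applying Phragmén–Lindelöf arguments to resolvents of subordinate perturbations is classical, see [14]. Here we keep the exact shape of the region in which the spectrum can move.

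**Lemma 2.** *Let $p\ge1$, $m\ge16$ and $\ell=\log m$. Let $P\succeq0$ and $T$ be square matrices with $t:=\|P\|\ge1$ and $\|T\|\le1-1/\ell$. Suppose that $N:=P^p-P^{p-1}T$ has spectrum in $(-\infty,0]$, and that $F(z):=(z-N)^{-1}P^{p-1}T$ satisfies*

$$
\|F(z)\|\le(5t^p)^m\qquad(|z|=2,\ \operatorname{Re}z\ge0). \tag{5}
$$

*Then $p\,\Phi(t)\le\ell+C\log\ell$.*

*Proof.* If $t^p\le2$, then $p\Phi(t)\le\frac\pi2p(t-1)\le\frac\pi2$. So assume $t^p>2$.

Choose a unit vector $x$ with $Px=tx$, and put $\phi(z)=\langle F(z)x,x\rangle$. This function is analytic off $(-\infty,0]$ and vanishes at infinity. Since $F(z)=I-(z-N)^{-1}(z-P^p)$, we have $\phi(t^p)=1$.

Let $\Omega$ be the union of the discs $|z-s^p|\le s^{p-1}$ over $s\ge0$. For $z\notin\Omega$, the matrix $S=(z-P^p)^{-1}P^{p-1}T$ has norm at most $1-1/\ell$, and

$$
F(z)=(I+S)^{-1}S=I-(I+S)^{-1}.
$$

For $y=(I+S)^{-1}x$, we have $2\operatorname{Re}\langle y,x\rangle-1=\|y\|^2-\|Sy\|^2\ge0$. Thus, outside $\Omega$,

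$$
|\phi(z)|\le\ell,\qquad\operatorname{Re}\phi(z)\le\tfrac12. \tag{6}
$$

For $\xi\ge\log2$, define $\sigma(\xi)\ge1$ by $\sigma^{p-1}(\sigma+1)=e^\xi$, and put

$$
h(\xi)=\arcsin\frac1{\sigma(\xi)},\qquad X(\xi)=\frac\pi2\int_{\log2}^\xi\frac{d\xi'}{h(\xi')}.
$$

A disc of $\Omega$ that meets $|z|=e^\xi$ has parameter $s\ge\sigma(\xi)$. It therefore lies in the sector $|\arg z|\le h(\xi)$. By continuity, (6) holds at $z=e^{\xi\pm ih(\xi)}$.

We apply (F2) twice, in the variable $\zeta=\xi+i\eta$. First take $u=\log(|\phi(e^\zeta)|/\ell)$, starting at $\xi=\log2$ with the bound $\Lambda:=m\log(5t^p)$. This gives $|\phi|\le e^{8/\pi}\ell\le13\ell$ on the cross-section where $X=\log\Lambda$.

Next take $u=\operatorname{Re}\phi(e^\zeta)-\frac12$, starting at that cross-section. At $\xi_*:=p\log t$, this function equals $\frac12$. Hence either $X(\xi_*)\le\log\Lambda$ or $\frac12\le\frac8\pi\,13\ell\,\Lambda e^{-X(\xi_*)}$. In both cases,

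$$
X(\xi_*)\le\log(67\,\ell\Lambda). \tag{7}
$$

Let $\sigma_*=\sigma(\xi_*)$. From $t^p=\sigma_*^p+\sigma_*^{p-1}\le(\sigma_*+1/p)^p$, we get $t-1/p\le\sigma_*\le t$. Changing variables gives

$$
X(\xi_*)=\int_1^{\sigma_*}\Phi'(s)\Big(p-\frac1{s+1}\Big)ds\ge p\Phi(t)-\frac\pi2(1+\log t).
$$

Put $Q=p\Phi(t)$. Then $t\le1+Q$ and $p\log t\le Q$, so (7) yields $Q\le\ell+\log\ell+C\log(Q+2)$. This gives first $Q\le C\ell$, and then the claim. ∎

For $\mathcal R=\|\cdot\|_p^p$ and $K_0\neq0$, define the normalized inverse regularization weight

$$
\tau:=\frac{\|\Sigma_v\|\,\|\Sigma_g\|\,\|K_0\|^{2-p}}{p\lambda}.
$$

The *size parameters* of the problem are the five numbers

$$
\dim\mathcal V,\quad\dim\mathcal G,\quad\log\kappa_v,\quad\log\kappa_g,\quad\log\tau. \tag{8}
$$

**Theorem 3.** *Let $m\ge16$, and let the data be arbitrary with $K_0\ne0$.*

*(i) Let $\mathcal R=\|\cdot\|_p^p$ with $1\le p<\infty$. If at least one number in (8) is at most $m$, then*

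$$
\|\hat K\|\le(1+C\varepsilon_m)\,\Gamma\Big(\frac{\log m}p\Big)\|K_0\|. \tag{9}
$$

*(ii) For every spectral regularizer, (9) holds with $p=1$ if one of the first four numbers in (8) is at most $m$.*

*Proof.* (i) Multiplying the data by $c>0$ and $\lambda$ by $c^{2-p}$ multiplies $K_0$ and $\hat K$ by $c$ and preserves (8). We may therefore assume $\|K_0\|=1-1/\ell$, with $\ell=\log m$. We may also assume $t:=\|\hat K\|\ge1$.

Let $\hat K=UP$ be the polar decomposition, and put $\mu=p\lambda/2$. After rescaling the subgradient, (4) reads

$$
K_0-\hat K=\mu\Sigma_v^{-1}Z\Sigma_g^{-1}.
$$

If $p>1$, then $Z=UP^{p-1}$, and we set $T=U^*K_0$. If $p=1$, then $\|Z\|\le1$ and $Z^*\hat K=P$, and we set $T=Z^*K_0$. In both cases $\|T\|\le1-1/\ell$. With $H=\mu^{1/2}\Sigma_v^{-1/2}Z$, we obtain

$$
N:=P^p-P^{p-1}T=Z^*(\hat K-K_0)=-H^*H\,\Sigma_g^{-1}. \tag{10}
$$

Thus $\Sigma_g^{-1/2}N\Sigma_g^{1/2}\preceq0$, and $N$ has spectrum in $(-\infty,0]$. Also $\|N\|\le2t^p$.

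The points $z$ in (5) have distance at least one from $(-\infty,0]$. For these points we have three estimates.

(a) Let $n=\dim\mathcal G$. The nilpotent part of a Schur form of $N$ has norm at most $4t^p$. A finite Neumann series gives

$$
\|F(z)\|\le t^{p-1}\sum_{j<n}(4t^p)^j\le(5t^p)^n.
$$

(b) The similarity by $\Sigma_g^{1/2}$ gives $\|F(z)\|\le t^{p-1}\kappa_g^{1/2}$.

(c) By (10),

$$
F(z)=\mu^{-1/2}H^*(z+H\Sigma_g^{-1}H^*)^{-1}\Sigma_v^{1/2}K_0,\qquad\|H\|^2=\|N\Sigma_g\|\le2t^p\|\Sigma_g\|.
$$

Hence $\|F(z)\|^2\le4t^p\tau\|K_0\|^p\le4t^p\tau$.

So (5) holds if $\dim\mathcal G$, $\log\kappa_g$ or $\log\tau$ is at most $m$. Taking adjoints in (4) exchanges $\mathcal V$ and $\mathcal G$, which covers the other two cases. Lemma 2 and (2) now give (9).

(ii) Rescale the data, and the regularizer accordingly, so that $\|K_0\|=1-1/\ell$. If $Z=0$ in (4), then $\hat K=K_0$. Otherwise, divide $Z$ by its norm and absorb the factor in $\mu$. By (F1), $P:=Z^*\hat K$ is positive semidefinite with $\|P\|=\|\hat K\|$. Identity (10) holds with $p=1$ and $T=Z^*K_0$, and estimates (a) and (b) apply as before. ∎

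**Remark 2.** The proof allows arbitrary vectors $v_k$. Replacing them by $\Pi_{\mathcal W}v_k$ covers the constraint $K(\mathcal G)\subseteq\mathcal W$ of [1]. For $\mathcal W=\mathcal G$, and under the rank assumption of [1, Thm. 6], $K_0$ is the operator of extended dynamic mode decomposition (EDMD).

## V. Sharpness of the Bound

The lower bounds rest on the following converse to Lemma 2.

**Lemma 4.** *There is an absolute $n_0$ with the following property. For $n\ge n_0$ and $1\le p\le4\log^2n$, there are real $n\times n$ matrices $P\succeq I$ and $T$ such that $N:=(P-T)P^{p-1}$ is strictly lower triangular and*

$$
\|T\|\le1+\frac C{\log n},\qquad\|P\|\ge(1-C\varepsilon_n)\,\Gamma\Big(\frac{\log n}p\Big),\qquad\|N\|\le n,\qquad\|P^{p-1}\|\le8n.
$$

*Proof.* The construction is given in the Appendix. ∎

### A. Unstable Eigenvalues from Exact Data

**Theorem 5.** *There is an absolute $m_0$ with the following property. Let $m\ge m_0$, $1\le p<\infty$ and $0<\varrho<1$. There are a linear system on a Euclidean unit ball, with kernel $x^{\mathsf T}x'$ and $\|K_f\|=\varrho$, and a problem (3) with $\mathcal R=\|\cdot\|_p^p$, such that:*

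- *the data are exact and come from one-step trajectories;*
- *the observables are kernel sections;*
- *all five numbers in (8) are at most $m$;*
- *$\hat K$ has a real eigenvalue of size at least $(1-C\varepsilon_m)\,\Gamma(\log m/p)\,\varrho$.*

*Proof.* Suppose first that $p\le\log^2m$. Apply Lemma 4 with $n=\lfloor m/(9\log m)\rfloor$, and put $D=P^{p-1}$. Let $A=\operatorname{diag}(a_1,\dots,a_n)$, where $0<a_{i+1}\le n^{-8}a_i$, and define

$$
S=\tfrac1nA-AN-N^{\mathsf T}A,\qquad T'=P+A^{-1}SD^{-1}.
$$

The matrix $N$ is strictly lower triangular with $\|N\|_2\le n^{3/2}$. Estimating entrywise gives $\|A^{1/2}NA^{-1/2}\|\le n^{-5/2}$ and $\|ANA^{-1}\|\le n^{-13/2}$. Consequently,

$$
\tfrac1{2n}A\preceq S\preceq\tfrac2nA,\qquad\|T'-T\|=\big\|(\tfrac1nI-A^{-1}N^{\mathsf T}A)D^{-1}\big\|\le\tfrac2n.
$$

Now set

$$
\Theta=DS^{-1}D,\qquad\Theta_1=\frac\Theta{\|\Theta\|},\qquad c=\frac\varrho{\|T'\|},\qquad\lambda=\frac{2c^{2-p}}{p\|\Theta\|}.
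$$

Since $T'-P=A^{-1}D\Theta^{-1}$, we have

$$
cT'-cP=\tfrac{p\lambda}2\,A^{-1}(cP)^{p-1}\Theta_1^{-1}. \tag{11}
$$

Identify $\mathcal H$ with $\mathbb R^n$ and take $f(x)=cT'^{\mathsf T}x$, so that $K_f=cT'$. Choose $a_i=n^{-8i}$ and $x_i=\sqrt{a_i}\,e_i$. Let the observables be the kernel sections at the columns of $\Theta_1^{1/2}$. Then $\Sigma_v=A$, $\Sigma_g=\Theta_1$ and $K_0=K_f$. Equation (11) is condition (4), so $\hat K=cP$. This matrix is positive definite, and Lemma 4 and (2) give the bound on its largest eigenvalue.

It remains to check (8). Optimality gives $\|P\|_p\le\|T'\|_p$, and $P\succeq I$, so $\|T'\|\ge1$. Also $\|T'\|\le2$ for large $m$. Therefore

$$
\kappa_v\le n^{8n},\qquad\kappa_g\le4(8n)^2\kappa_v,\qquad\tau=\tfrac12a_1\|\Theta\|\,\|T'\|^{2-p}\le2n(8n)^2\kappa_v.
$$

All five parameters are thus at most $9n\log n\le m$.

If $p>\log^2m$, then $\Gamma(\log m/p)\le1+1/\log m$. Take $f(x)=\varrho x$ in dimension one, with $x_1=1$ and $g_1(x)=x$, and choose $\lambda$ so that $\tau=m$. Condition (4) gives $0\le\varrho-\hat K\le\varrho/(2m)$, which suffices. ∎

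### B. A Single Trajectory of a Scalar System

For the operator norm, the worst case already occurs along one trajectory of a fixed system. Like the systems above, this one satisfies the hypotheses of the stability theorem [1, Thm. 13].

**Theorem 6.** *Fix $p\ge1$ and $0<\varrho<1$. Consider $f(x)=\varrho^2x$ on $[0,1]$ with kernel $\min(x,x')$, for which $\|K_f\|=\varrho$. Take the states $x_k=\varrho^{2k}$, $k=1,\dots,n_s$, and $\mathcal R=\|\cdot\|_p^p$. There are observables and weights $\lambda$ such that the estimate from exact data satisfies*

$$
\|\hat K\|=\Big(\frac2{p\pi}+o(1)\Big)\varrho\log n_s\qquad(n_s\to\infty).
$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, note that the scaling of the kernel gives $K_fK_f^*=\varrho^2I$. The null space of $K_f$ consists of the functions vanishing on $[0,\varrho^2]$, so it is infinite-dimensional.

The Gram matrix of the $v_k$ has entries $\varrho^j\varrho^{|j-k|}\varrho^k$. The Toeplitz matrix $[\varrho^{|j-k|}]$ has spectrum in $[\beta^{-1},\beta]$, where $\beta=\frac{1+\varrho}{1-\varrho}$. By the min-max principle, the $k$th eigenvalue of $\Sigma_v$ is within a factor $\beta$ of $\varrho^{2k}$.

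We can therefore select eigenvalues $a_1,\dots,a_n$ with $a_{i+1}\le n^{-8}a_i$, where $n\ge c_\varrho n_s/\log n_s$ for some $c_\varrho>0$. Let $E:\mathbb R^n\to\mathcal V$ be an isometry with $\Sigma_vE=EA$.

Construct $T'$, $\Theta_1$, $c$ and $\lambda$ as in (11), and put $T_1=T'/\|T'\|$. Take an isometry $J_0:\mathbb R^n\to\ker K_f$, and define

$$
J=\varrho^{-1}K_f^*ET_1+J_0(I-T_1^{\mathsf T}T_1)^{1/2}.
$$

Then $J^*J=I$ and $K_fJ=cET'$. For the observables $g_l=J\Theta_1^{1/2}e_l$, we get $\Sigma_g=J\Theta_1J^*$ and $K_0=cET'J^*$. By (11) and (4), $\hat K=cEPJ^*$. Since $\log n\sim\log n_s$, Lemma 4 gives the result. ∎

## VI. Cases of Interest

### A. Preserving a Stability Margin

By Theorems 3 and 5, the worst-case factor is asymptotic to $\frac1\pi\log m$ for the Frobenius norm and to $\frac2\pi\log m$ for the nuclear norm. In terms of dimensions and condition numbers, no spectral regularizer is asymptotically worse than the nuclear norm. The uniformity in $p$ also locates the transition to stability.

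**Corollary 7.** *Fix $\varrho,\epsilon\in(0,1)$ and put $p_m=\log m/\Phi(1/\varrho)$. Consider problems with exact data, $\|K_f\|\le\varrho$, and some size parameter at most $m$. For all large $m$:*

*(i) if $p\ge(1+\epsilon)p_m$, every such problem has $\|\hat K\|<1$;*

*(ii) if $1\le p\le(1-\epsilon)p_m$, some such problem has an estimate with an eigenvalue greater than one.*

*Proof.* The function $\Gamma$ is strictly increasing, and $\varrho\,\Gamma(\log m/p_m)=1$. Apply Theorems 3 and 5. ∎

### B. Connection to Triangular Truncation

For $1<p<\infty$, let $\Delta_p(K)$ be the matrix of least Schatten $p$-norm that agrees with $K\in\mathbb R^{n\times n}$ on and above the diagonal. The map $\Delta_2$ is triangular truncation. The next result extends the asymptotics of [7] to every $p$.

**Corollary 8.** *As $n\to\infty$, uniformly in $1<p<\infty$,*

$$
\sup_{K\ne0}\frac{\|\Delta_p(K)\|}{\|K\|}=\big(1+O(\varepsilon_n)\big)\,\Gamma\Big(\frac{\log n}p\Big).
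$$

*Proof.* A matrix $B$ with polar decomposition $UP$ equals $\Delta_p(K)$ exactly when $B-K$ is strictly lower triangular and $Z=UP^{p-1}$ is upper triangular. In that case, $Z^*(B-K)=P^p-P^{p-1}U^*K$ is nilpotent. After scaling, estimate (a) in the proof of Theorem 3 and Lemma 2 give the upper bound.

For $p\le4\log^2n$, take the matrices of Lemma 4. Choose an orthogonal $Q$ such that $Z=P^{p-1}Q$ is upper triangular. Then $PQ-TQ=N(Z^{\mathsf T})^{-1}$ is strictly lower triangular, so $\Delta_p(TQ)=PQ$. For larger $p$, use $\Delta_p(I)=I$ and (2). ∎

## VII. Examples

The extremal problems are very large and ill-conditioned, as Theorem 3 shows they must be. Loss of stability needs much less. Both examples below use the linear kernel on the unit disc, the states $(1,0)$ and $(0,\delta)$, and the kernel sections at these states as observables. Thus $\Sigma_v=\Sigma_g=\operatorname{diag}(a_1,a_2)$ with $a_1=1$ and $a_2=\delta^2$. The data are exact, and EDMD recovers $K_f$.

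**Example 1.** The Frobenius penalty multiplies entry $(i,j)$ by $a_ia_j/(a_ia_j+\lambda)$. For $\delta=10^{-2}$ and $\lambda=10^{-6}$,

$$
K_f=\begin{pmatrix}0.54&0.72\\0.72&-0.54\end{pmatrix}\quad\text{gives}\quad\hat K\approx\begin{pmatrix}0.5400&0.7129\\0.7129&-0.0053\end{pmatrix}.
$$

Here $\|K_f\|=0.9$, while $\hat K$ has an eigenvalue of about $1.03$. △

**Example 2.** Convexity cannot be dropped in Theorem 3(ii). Replace the penalty by the constraint $\operatorname{rank}K\le1$, and take the strict contraction

$$
K_f=\begin{pmatrix}\epsilon&1/2\\1/2&0\end{pmatrix},\qquad0<\epsilon<\tfrac12.
$$

By the Eckart–Young theorem, $\Sigma_v^{1/2}\hat K\Sigma_g^{1/2}$ is the dominant spectral term of $\Sigma_v^{1/2}K_f\Sigma_g^{1/2}$. Its eigenvalue $\sigma$ tends to $\epsilon$ as $\delta\to0$, and its eigenvector is $(1,\delta/(2\sigma))$. Hence $\hat K\to\epsilon\,w\otimes w$ with $w=(1,1/(2\epsilon))$. The limit has the eigenvalue $\epsilon+1/(4\epsilon)$, so the amplification is unbounded already in the plane. △

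## VIII. Conclusion

With the two-sided loss (3), regularization can turn exact data from a stable system into an unstable model. We showed that the worst-case factor for the Schatten $p$-norm is asymptotically $\Gamma(\log m/p)$, for the operator norm and the spectral radius alike. The factor grows only doubly logarithmically in the condition numbers and in $1/\lambda$, so the practical risk mainly concerns systems with a small stability margin. Orthonormalizing the observables removes the effect.

## Appendix: Proof of Lemma 4

We apply a conformal map to a nilpotent weighted shift with slowly varying weights. That such shifts are nearly normal is an idea used by Berg [15]. The weights below are adapted to the hyperbolic metric, which is what preserves the sharp constant. Throughout, $\ell=\log n$ and $n$ is large. The functions $h$ and $X$ are defined afresh.

### A. The Domain and Its Conformal Map

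For $\xi\in\mathbb R$, define $s(\xi)>1$, $q(\xi)$ and $h(\xi)$ by

$$
q=\sqrt{s^2-1},\qquad s^{p-1}q=e^\xi,\qquad h=\arcsin(1/s).
$$

Since $\cos h=q/s$,

$$
|s(\xi)-q(\xi)e^{i\eta}|\le1\qquad\text{for }|\eta|\le h(\xi). \tag{12}
$$

Differentiation gives $0<s'\le q'\le q\le s$ and $-1/h'=p\cot h+\tan h$. In particular, $0<-h'\le h$.

Put $\xi_0=-\log\ell$. Then $q(\xi_0)\le1/\ell$. Since $p\le4\ell^2$, it follows that $s(\xi_0)^p\le e^2$, and so $q(\xi_0)\ge\cos h(\xi_0)\ge e^{-2}/\ell$. Using $\tan\theta/\theta\le1/\cos\theta$, we obtain for $\xi\ge\xi_0$

$$
X(\xi):=\frac\pi2\int_{\xi_0}^\xi\frac{d\xi'}{h(\xi')}=\frac\pi2\int_{h(\xi)}^{h(\xi_0)}\frac{p\cot\theta+\tan\theta}\theta\,d\theta\le p\Phi(s(\xi))+C\log\ell. \tag{13}
$$

Regard $1/h$ as a function $\alpha$ of $x=X(\xi)\ge0$. Then $\alpha\ge2/\pi$, $0\le\alpha'\le2/\pi$ and $\alpha(0)\le4/\pi$. Hence $s\le\frac\pi2\alpha\le2+x$.

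Choose $\xi_1$ with $X(\xi_1)=2\ell$, and let

$$
\mathcal D=\{\xi+i\eta:\ \xi<\xi_1,\ |\eta|<h(\xi)\}.
$$

Let $\psi$ map the unit disc $\mathbb D$ conformally onto $\mathcal D$, with $\psi(0)=\xi_0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real Taylor coefficients. Put $r=1-\ell^{18}/n$ and $\xi_*=\psi(r)$. We claim that

$$
x_*:=X(\xi_*)\ge\ell-C\log^3\ell. \tag{14}
$$

To prove this, we may assume $x_*\le\ell$. Normalize the hyperbolic metric as $2|dz|/(1-|z|^2)$. The segment $[\xi_0,\xi_*]$ then has length $\log\frac{1+r}{1-r}\ge\ell-18\log\ell$ in $\mathcal D$.

Let $b=\log\ell$. For $\xi$ on this segment, define $\xi^+$ by $X(\xi^+)=X(\xi)+b$, and put $h^+=h(\xi^+)$. Since $h$ decreases, $\mathcal D$ contains the half-strip $\operatorname{Re}\zeta<\xi^+$, $|\operatorname{Im}\zeta|<h^+$. The hyperbolic density of $\mathcal D$ at $\xi$ is at most that of the half-strip, which is

$$
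\frac\pi{2h^+}\coth\frac{\pi(\xi^+-\xi)}{2h^+}\le\frac\pi{2h^+}\coth b.
$$

Therefore

$$
\ell-18\log\ell\le\coth b\int_0^{x_*}\frac{\alpha(x+b)}{\alpha(x)}\,dx.
$$

The integrand $y$ lies in $[1,1+b]$, so $y\le1+(1+b)\log y$. Moreover,

$$
\int_0^{x_*}\log\frac{\alpha(x+b)}{\alpha(x)}\,dx\le b\log\frac{\alpha(2\ell)}{\alpha(0)}\le b\log(1+2\ell).
$$

Since $\coth b\le1+3\ell^{-2}$, this proves (14). Together with (13) and (2), it gives

$$
s(\xi_*)\ge(1-C\varepsilon_n)\,\Gamma(\ell/p). \tag{15}
$$

Write $\Psi(z)=\psi(rz)=\xi_0+\sum_{k\ge1}c_kz^k$. As $\mathcal D$ lies in the strip $|\operatorname{Im}\zeta|<\pi/2$, the Schwarz–Pick lemma gives $|\psi'(z)|\le2/(1-|z|^2)$. Thus, on $\overline{\mathbb D}$,

$$
|\Psi'|\le2n\ell^{-18},\qquad|\Psi-\xi_0|\le\ell. \tag{16}
$$

The area of $\Psi(\mathbb D)$ is at most $2\pi\ell$, so $\sum k|c_k|^2\le2\ell$. By the Cauchy–Schwarz inequality, $\sum_{1\le k<n}|c_k|\le2\ell$.

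### B. A Nearly Normal Matrix

Let $\omega(y)=e^{-1/y}$ for $y>0$, and $\omega(y)=0$ otherwise. This function is nondecreasing and $1$-Lipschitz, and $\omega(y)^k=\omega(y/k)$. Put

$$
\delta=\ell^{-16},\qquad d_j=\max\{0,\min(j,n-j)\},\qquad We_j=\omega(\delta d_j)\,e_{j+1}\quad(j\in\mathbb Z).
$$

The span of $e_1,\dots,e_n$ reduces $W$. From now on, $W$ denotes the resulting strictly lower triangular $n\times n$ contraction.

Let $i,k\ge1$ and $\nu=i+k$. Both $W^{*i}W^ke_j$ and $W^kW^{*i}e_j$ are multiples of $e_{j+k-i}$. Each coefficient is a product of $\nu$ weights whose indices are within $\nu$ of $j$. Both coefficients therefore lie between $\omega(\delta d_j/\nu-\delta)$ and $\omega(\delta d_j/\nu+\delta)$, and

$$
\|W^{*i}W^k-W^kW^{*i}\|\le2\delta.
$$

So the real matrix $M:=\Psi(W)$ satisfies $\|M^*M-MM^*\|\le8\ell^{-14}$. By (F3), there is a normal $M_0$ with

$$
\|M-M_0\|\le C\ell^{-7}. \tag{17}
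$$

Von Neumann's inequality gives

$$
\|\phi(M)\|\le\max_{\Psi(\overline{\mathbb D})}|\phi| \tag{18}
$$

for every $\phi$ analytic near $\Psi(\overline{\mathbb D})$. Applied to resolvents, this shows that each eigenvalue of $M_0$ is within $\|M-M_0\|$ of $\Psi(\overline{\mathbb D})$. We move the eigenvalues into that set, which preserves (17). Then (18) holds for $M_0$ as well.

Consider $y=\sum_jd_je_j$. Every coordinate of $Wy-y$ has modulus at most $1+1/\delta$, while $\|y\|\ge n^{3/2}/C$. Hence $\|Wy-y\|\le C\ell^{16}n^{-1}\|y\|$. By (16), $\Psi(z)-\xi_*=\chi(z)(z-1)$ with $|\chi|\le2n\ell^{-18}$ on $\overline{\mathbb D}$. Von Neumann's inequality gives $\|My-\xi_*y\|\le C\ell^{-2}\|y\|$. By (17) and normality, $M_0$ has an eigenvalue within $C\ell^{-2}$ of $\xi_*$.

### C. Comparison of Polar Decompositions

Write $e^M=Ue^L$, with $U$ orthogonal and $L$ real symmetric. Likewise $e^{M_0}=U_0e^{L_0}$, where $L_0=\operatorname{Re}M_0$ and $U_0=e^{i\operatorname{Im}M_0}$. We claim that

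$$
\|U-U_0\|+\|L-L_0\|\le C\ell^{-5}. \tag{19}
$$

For $a\in\mathbb R$, put

$$
R_a=(I+e^{M-a})^{-1},\qquad H_a=R_a^*R_a+(I-R_a)^*(I-R_a)\succeq\tfrac12I.
$$

By (18), $R_a$ and $I-R_a$ are contractions. Since $H_a=R_a^*(I+e^{2(L-a)})R_a$, we have

$$
\begin{aligned}
A_a&:=(I+e^{2(L-a)})^{-1}=R_aH_a^{-1}R_a^*,\\
B_a&:=U\,(2\cosh(L-a))^{-1}=(I-R_a)H_a^{-1}R_a^*.
\end{aligned}
$$

Let $R_a^0$, $A_a^0$ and $B_a^0$ be the same objects for $M_0$.

Consider the rectangle $|\operatorname{Re}\zeta-\xi_0|\le\ell+1$, $|\operatorname{Im}\zeta|\le3\pi/4$. On it, $|1+e^{\zeta-a}|\ge1/\sqrt2$. On its boundary, the resolvents of $M$ and $M_0$ have norm at most $4/\pi$, by (16) and (18). Cauchy's formula, the resolvent identity and (17) give $\|R_a-R_a^0\|\le C\ell^{-6}$. It follows that

$$
\|A_a-A_a^0\|+\|B_a-B_a^0\|\le C\ell^{-6}\qquad(a\in\mathbb R).
$$

By the spectral theorem,

$$
L-L_0=\int_{\mathbb R}(A_a^0-A_a)\,da,\qquad U-U_0=\frac2\pi\int_{\mathbb R}(B_a-B_a^0)\,da.
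$$

Applying (18) to $e^{\pm(\zeta-\xi_0)}$ shows that the spectra of $L$ and $L_0$ lie in $[\xi_0-\ell,\xi_0+\ell]$. The range $|a-\xi_0|\ge2\ell$ therefore contributes at most $Ce^{-\ell}$ to each integral. The remaining range contributes at most $C\ell^{-5}$, which proves (19).

### D. The Matrices $P$ and $T$

Define the real matrices

$$
P=s(L)\succeq I,\qquad N=e^M-\ell^{-1}I,\qquad T=P-NP^{1-p}.
$$

Then $N=(P-T)P^{p-1}$. It is strictly lower triangular, because $M-\xi_0I$ is and $e^{\xi_0}=1/\ell$. Since $e^LP^{1-p}=q(L)$,

$$
T=s(L)-Uq(L)+\ell^{-1}P^{1-p}.
$$

The matrix $M_0$ is normal with spectrum in $\mathcal D$, so (12) gives $\|s(L_0)-U_0q(L_0)\|\le1$.

By (19), the spectra of $L$ and $L_0$ lie in $(-\infty,\xi_1+1]$. On this half-line, $s$, $q$ and their derivatives are at most $C\ell$. Extended as constants to the right, these functions have Hölder-$\frac12$ constant at most $C\ell$. Thus (F4) and (19) give $\|T\|\le1+C/\ell$.

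By Part B and (19), $L$ has an eigenvalue at least $\xi_*-C\ell^{-2}$. Since $s'\le s$, we obtain $\|P\|\ge(1-C\ell^{-2})s(\xi_*)$, and (15) gives the required lower bound.

Finally, $L\preceq(\xi_0+\ell)I$ gives $\|N\|\le(n+1)/\ell\le n$ and

$$
\|P^{p-1}\|\le s(\xi_0+\ell)^{p-1}\le\frac{e^{\xi_0+\ell}}{q(\xi_0)}\le e^2n\le8n.\qquad∎
$$
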